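# Layered Predictive States for Optimal Switching with a Fixed Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a compressed state must predict in order to support good decisions. An agent switches among $m$ modes for $T$ steps. Its rewards are bounded, and are determined by an arbitrary observation process that it does not influence. Predictions of future rewards are not a sufficient state for this task. Dynamic programming finds a sufficient state by nesting predictions $T$ layers deep. We prove that, for every fixed $m\ge2$, $O(\log^{5(m-1)}(T/\varepsilon))$ layers determine the value function and a policy to within $\varepsilon$. The prediction targets are explicit and are the same for every process. As a consequence, given a simulator that can continue any history, planning takes quasi-polynomial time for every fixed $m$, with no Markov, mixing or observability assumption. We also show that $\Omega(m\log(1/\varepsilon))$ layers can be necessary for small $\varepsilon$, even if each layer retains entire conditional distributions. For optimal stopping with payoffs in $[0,1]$, the worst-case loss of $r$ layers over all horizons lies between $4^{-(r+1)}$ and $2^{-r}$.

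## 1 Introduction and Related Work

We consider the problem of choosing features of history for making decisions in a partially observable environment. An appealing principle is to keep the features that predict the future. Predictive state representations (PSRs) [1] predict all future observations, while value-directed compression [2] uses a known model to discard what is irrelevant to reward.

Boots and Gordon [3] joined these ideas. Their algorithm compresses history to the part that predicts chosen *features of the future*, and they proposed making the compression value-directed by predicting only reward. Their theory concerns the evaluation of a fixed policy. Their main application, however, is a control problem: deciding when to exercise a financial derivative [4]. This leaves open which predictions are needed for control.

Predicting rewards is not enough, because the value of waiting depends on what the agent *will know* later. We can respond by predicting future predictions, then predicting those, and so on. This idea appears in temporal difference networks [5]. In probability it gives Aldous's prediction process [6] and the hierarchy of Hoover and Keisler [7], which has been used to design features for stopping [8]. No fixed level of the hierarchy determines all stopping values exactly [9]. Our question is how many levels determine values approximately.

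Depth also governs computation, since each layer of prediction adds a level of nested simulation. Sparse sampling [10] uses one level per time step and takes time exponential in $T$. Multilevel estimators [11] improve the dependence on accuracy at a fixed horizon. Quasi-polynomial planning is possible in POMDPs that satisfy an observability condition [12].

More is known for stopping. Chen and Glasserman [13] iteratively improve upper bounds on the value. Chen and Goldberg [14] give an expansion with error $1/(r+1)$ at depth $r$, independently of the horizon. Related methods appear in [15], and in [16] for control with a limited number of action changes. But an agent that operates a plant or manages a small inventory may switch at every step. Regression [17] and information relaxation [18] are standard tools for such problems. To our knowledge, no guarantee with depth polylogarithmic in $T/\varepsilon$ has been published for them.

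We provide such a guarantee for every fixed number of modes, when actions do not affect observations. The main idea is to compare all policies with a reference policy. While a policy is away from the reference, it has one fewer mode available. Its excursions occupy disjoint intervals of time, so choosing them is a packing problem, which we solve approximately by putting prices on time steps. The price updates adapt the packing algorithms of Garg and Könemann [19] and Young [20]. Moving the reference to the improved policy gives a new packing problem, and repeating this step gives high accuracy.

We first prove the depth bound (Theorem 1), then turn it into a planner (Theorem 6). Finally, we give small Markov chains on which the depth must grow with both the accuracy and the number of modes (Theorems 7 and 8).

## 2 Value Functions for Switching and Stopping

We start from observations $o_0,\dots,o_T$ with an arbitrary joint distribution. Write $\mathcal F_t$ for the information in $o_0,\dots,o_t$, and $\mathbb E_t$ for expectation given $\mathcal F_t$. A process is *adapted* if its value at time $t$ is $\mathcal F_t$-measurable. Statements about random variables hold almost surely.

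At each time $t<T$ the agent is in a mode $x\in\{1,\dots,m\}$. It chooses its next mode $y$ and receives $R_t(x,y)\in[-1,1]$. The whole table $R_t$ is adapted, and the choice of $y$ has no effect on the observations. The optimal value function obeys the Bellman equation

$$J_t(x)=\max_y\{R_t(x,y)+\mathbb E_tJ_{t+1}(y)\},\qquad J_T=0. \tag{1}$$

We call this a *closed $m$-problem*. Provided every mode has a legal move, we can forbid other moves by giving them reward $-2T$ and rescaling.

Our induction also needs problems in which the agent may *exit*, taking an adapted reward $G_t(x)\in[-1,1]$ and nothing afterwards. A *$k$-problem* has $k$ modes and exits:

$$J_t(x)=\max\Big\{G_t(x),\ \max_y\{R_t(x,y)+\mathbb E_tJ_{t+1}(y)\}\Big\},\qquad J_T=0. \tag{2}$$

The *regret* of a policy started at $(s,x)$ is $J_s(x)$ minus its expected total reward given $\mathcal F_s$.

A *stopping problem* has adapted payoffs $g_0,\dots,g_T\in[0,1]$. Its value is $V_T=g_T$ and $V_t=\max\{g_t,\mathbb E_tV_{t+1}\}$. A 1-problem becomes a stopping problem if we add the accumulated reward to each exit reward and rescale the range $[-T,T]$.

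## 3 Layered Predictive Features

### 3.1 Predictions of Predictions

A *scheme* is a finite collection of features arranged in layers, with each feature attached to a time.

- Layer 0 consists of the rewards.
- A feature of layer $j\ge1$ at time $t$ is a prediction $\mathbb E_t\psi$. Its *target* $\psi$ is a fixed bounded measurable function of lower-layer features along the whole trajectory.
- An output at time $t$, such as a value estimate or a decision, is a fixed measurable function of the features attached to times at most $t$.

The functions in a scheme do not depend on the observation process.

Predictions will usually be inexact. A scheme has *tolerance* $\eta$ if its guarantee survives replacing every prediction at time $t$ by any $\mathcal F_t$-measurable variable within $\eta$ of it. Here each target is evaluated on the replaced lower-layer features. We always clip estimates to their known ranges.

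For lower bounds we allow every possible target. Let $\mathcal G^0_t$ be generated by the rewards up to time $t$, and define

$$\mathcal G^{r+1}_t=\sigma\big(\mathbb E_u\psi:\ u\le t,\ \psi\text{ bounded and }\mathcal G^r_T\text{-measurable}\big). \tag{3}$$

A policy has *order* $r$ if its decision at time $t$ uses only $\mathcal G_t^r$ and independent randomness. Thus a policy of order 1 may use the full conditional distribution of all future rewards. A scheme with $r$ layers and exact predictions produces policies of order $r$.

**Theorem 1.** *For every $m\ge2$ there is a constant $C$ with the following property. Let $T\ge1$, $\varepsilon\in(0,1)$ and $L=\log(3T/\varepsilon)$. There is a scheme with at most*

$$C\,L^{5(m-1)}$$

*layers that, for every observation process, every closed $m$-problem and every start $(s,x)$, outputs an estimate within $\varepsilon$ of $J_s(x)$ and a policy with regret at most $\varepsilon$.*

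*The number of features, the magnitudes of the targets, and the arithmetic cost of evaluating targets and outputs are at most $e^{CL}$. The scheme has tolerance $e^{-CL^2}$.*

The proof is an induction on the number of modes. It begins with stopping.

### 3.2 Finding Features for a Stopping Problem

We use the upper-bound iteration of [13], with one change: we cap its costs at the current error.

Suppose $U$ is a supermartingale with $V\le U\le V+\delta$, and write $C_t=\mathbb E_tU_{t+1}$. Define nonnegative costs for continuing and for stopping,

$$a_t=U_t-C_t,\qquad b_t=\min\{U_t-g_t,\delta\}.$$

The error $d_t=U_t-V_t$ is at most $\delta$, so it satisfies

$$d_t=\min\{b_t,\ a_t+\mathbb E_td_{t+1}\},\qquad d_T=b_T.$$

Our target is the same quantity computed in hindsight:

$$\psi_t=\min\{b_t,\ a_t+\psi_{t+1}\},\qquad \psi_T=b_T.$$

With one layer of predictions we obtain

$$U'_t=U_t-\mathbb E_t\psi_t,\qquad C'_t=C_t-\mathbb E_t\psi_{t+1}=\mathbb E_tU'_{t+1}. \tag{4}$$

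We start from $U=C=1$ and $\delta=1$, and halve $\delta$ after each update.

**Proposition 2.** *After $r$ layers of exact predictions, $V\le U\le V+2^{-r}$. Stopping at the first $t$ with $g_t\ge U_t-2^{-r}$ has regret at most $2^{-r}$. Prediction errors of size $\eta$ change $U$ by at most $(2T+3)^r\eta$.*

*Proof.* Concavity of the minimum and backward induction give $\mathbb E_t\psi_t\le d_t$, so $U'\ge V$. Since $\psi_t\le a_t+\psi_{t+1}$, we have $U'_t\ge C'_t$, and $U'$ is a supermartingale.

We claim that, for every $\mathcal F_t$-measurable $y\ge0$,

$$\Pr[\psi_t>y\mid\mathcal F_t]\ge(d_t-y)/\delta. \tag{5}$$

This is a prophet inequality in the spirit of [21]. It is immediate when $t=T$ or $y\ge d_t$. Otherwise $y<b_t$, and the event is $\{\psi_{t+1}>y-a_t\}$. If $y<a_t$, this event has probability one. If $y\ge a_t$, backward induction bounds its probability below by

$$(\mathbb E_td_{t+1}+a_t-y)/\delta\ \ge\ (d_t-y)/\delta.$$

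Integrating (5) over $y$ gives $\mathbb E_t\psi_t\ge d_t^2/(2\delta)$. Therefore

$$U'_t-V_t\le d_t-d_t^2/(2\delta)\le\delta/2.$$

The stated rule stops no later than the first time that $g_t=V_t$, and $V$ is a martingale until then. When the rule stops, $g_t\ge V_t-2^{-r}$. Optional stopping gives the regret bound.

Finally, errors of size $e$ in $U$ and $C$ change each $\psi_t$ by at most $(2T+1)e$. The errors after (4) are thus at most $(2T+2)e+\eta$, and the last claim follows by induction. ∎

## 4 Removing One Mode at a Time

In this section $N\ge\max\{T,100\}$ and $L=\log N$. Implied constants may depend on the number of modes. We prove the following statement by induction on $k$.

> **S($k$).** There is a scheme with $D_k=O(L^{5k-4})$ layers that estimates all values of every $k$-problem to within $1/N$. Its number of features, target magnitudes and arithmetic cost are $N^{O(1)}$, and it has tolerance $\eta=e^{-O(L^2)}$.

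Proposition 2 gives S(1). We will use three elementary facts.

1. A scheme can be applied to adapted rewards computed from earlier layers. Depths add for successive applications, while applications run side by side share their layers.
2. By rescaling and replacing $N$ with a fixed power of $N$, S($k$) also covers rewards of size $N^{O(1)}$ and accuracy $N^{-O(1)}$. Only the constants change.
3. If all values are known to within $e$, one more layer gives a greedy policy with regret at most $2T(e+\eta)$ from every start. Indeed, each decision loses at most $2(e+\eta)$ in the Bellman equation.

For the rest of the section, fix $k\ge2$ and assume S($k-1$).

### 4.1 Excursions from a Reference Policy

Consider a $k$-problem, closed or not. Fix a start, and renumber time so that it occurs at time 0. The information $\mathcal F_0$ need not be trivial.

A *reference* is a policy that never exits. Write $\sigma_t$ for its mode at time $t$, so that $\sigma_{t+1}$ is $\mathcal F_t$-measurable. Its rewards and remaining value are

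$$\rho_t=R_t(\sigma_t,\sigma_{t+1}),\qquad Y_t=\mathbb E_t\sum_{u\ge t}\rho_u.$$

Subtract $\rho_t$ from every entry of $R_t$, and subtract $Y_t$ from every exit reward. This subtracts $Y_t$ from $J_t$. Using an inexact prediction of $Y_t$ changes only the exit rewards, and hence changes values by at most $\eta$. For a closed problem no prediction is needed.

In Sections 4.1 and 4.2 we work with this normalized problem. The reference earns zero at every step, so its regret is $\Gamma=J_0(\sigma_0)$. The total reward on any part of a trajectory is at most $B=4T$ in absolute value.

An *excursion* $e$ from time $t$ is a policy started at $(t,\sigma_t)$ and run until the first time $u>t$ at which its mode is $\sigma_u$. If it exits first or never returns, we set $u=T$. It *occupies* the times $t,\dots,u-1$. In particular, an excursion that exits occupies all remaining times.

Write $R(e)$ for the total reward of $e$, including any exit reward. Given adapted *prices* $p_t\ge0$, write $p(e)$ for the total price of the occupied times, and define

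$$\Phi_t(p)=\max_e\ \mathbb E_t[R(e)-p(e)].$$

Raising prices can only decrease $\Phi_t$.

Any policy splits into at most $T$ excursions, whose occupied times partition $\{0,\dots,T-1\}$. (Following the reference for one step is itself an excursion.) Hence, for $\zeta\ge0$,

$$\Phi_t(p)\le\zeta/T\ \text{ for all }t\quad\Longrightarrow\quad\Gamma\le\mathbb E_0\sum_tp_t+\zeta. \tag{6}$$

In the analysis we also use the ideal prices

$$p_t^*=J_t(\sigma_t)-\mathbb E_tJ_{t+1}(\sigma_{t+1})\in[0,B].$$

The Bellman equation gives $\mathbb E_tR(e)\le J_t(\sigma_t)-\mathbb E_tJ_u(\sigma_u)$ for every excursion. This includes those that exit, because $J_T=0$. Telescoping yields

$$\mathbb E_0\sum_tp_t^*=\Gamma,\qquad \mathbb E_tR(e)\le\mathbb E_t\,p^*(e). \tag{7}$$

The purpose of excursions is that *finding the best one is a $(k-1)$-problem*. At time $v$, the modes of this problem are those other than $\sigma_v$, renumbered in increasing order. A move from $x$ to $y\ne\sigma_{v+1}$ earns $R_v(x,y)-p_v$. The exit reward is

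$$\max\Big\{R_v(x,\sigma_{v+1})-p_v,\ \ G_v(x)-\mathbb E_v\sum_{w\ge v}p_w\Big\},$$

with the second entry omitted if the original problem is closed. These rewards are adapted, and $\Phi_t(p)$ follows from one further Bellman step at $x=\sigma_t$.

So, suppose prices are at most $N^{O(1)}$, and let $\xi=N^{-O(1)}$. Using $O(D_{k-1})$ layers, we can compute estimates $\widehat\Phi_t$ and excursions $e_t$, for all $t$ at once, such that

$$|\widehat\Phi_t-\Phi_t(p)|\le\xi,\qquad \mathbb E_t[R(e_t)-p(e_t)]\ge\Phi_t(p)-\xi. \tag{8}$$

### 4.2 Finding Prices for Time

The ideal prices depend on one another across the whole horizon. The next lemma estimates their expected sum after only $O(L^2)$ rounds of updates.

**Lemma 3.** *Given a reference with regret $\Gamma$, a further $O(L^2D_{k-1})$ layers suffice to compute:*

*(a) an estimate of the optimal value at the start, with error at most $10^{-4}\Gamma+1/N$;*

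*(b) if the problem is closed, a new reference with regret at most $(1-c/L)\Gamma+1/N$, where $c>0$ is an absolute constant.*

*Proof.* Set

$$\alpha=10^{-5},\qquad \zeta=\frac1{10N},\qquad \xi=\frac{\zeta}{3T},\qquad M=\frac{BT}{\zeta}.$$

Let $K$ be the least integer with $(1+\alpha)^K\ge M^{1+1/\alpha}$. Both $K$ and $\log M$ are $\Theta(L)$. Define

$$\beta_i=B(1+\alpha)^{-i},\qquad w_{\max}=MK^2\big(T+K^2(1+\alpha)^K\big)=N^{O(1)}.$$

**The updates.** We maintain adapted weights $w_t$, initially 1. There are $K$ phases of $K$ rounds each, and weights carry over between phases. A round of phase $i\in\{1,\dots,K\}$ has three steps.

1. Compute (8) at the prices $p_t=\beta_iw_t$. Call $t$ *active* if $\widehat\Phi_t\ge2\xi$.
2. Form the policy that launches $e_t$ at each active time $t$ not occupied by an excursion it launched earlier, and that follows the reference between these excursions. Call a time *busy* if a launched excursion occupies it.
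3. At every busy time, replace $w_t$ by $\min\{(1+\alpha)w_t,w_{\max}\}$.

Whether $t$ is busy is determined by features at times at most $t$, so the weights remain adapted. Every active time is busy.

Write $W=\mathbb E_0\sum_tw_t$. Let $W_i$ be its value after phase $i$, with $W_0=T$. Our estimate of $\Gamma$ is

$$U=\min_{0\le i\le K}\beta_iW_i,$$

which takes one more layer to compute.

**The estimate is not too small.** Fix a phase $i$ and a time $t$. If $t$ is inactive in some round, then $\Phi_t\le3\xi$ in that round. This remains true to the end of the phase, because prices only rise within a phase. If instead $t$ is active in all $K$ rounds, its final price is at least $\beta_i(1+\alpha)^K\ge B$, so $\Phi_t\le0$.

Thus (6) applies at the end of every phase. It also applies to the initial prices $\beta_0=B$. We conclude that

$$\Gamma\le U+\zeta. \tag{9}$$

**The estimate is not too large.** Let $q$ be the expected reward, given $\mathcal F_0$, of the policy formed in one round. By (8), each launched excursion has $\mathbb E_tR(e_t)\ge\mathbb E_tp(e_t)$. The decision to launch it is $\mathcal F_t$-measurable. Summing over launches and using (7), we get

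$$\beta_i\,\mathbb E_0\sum_{t\text{ busy}}w_t\ \le\ q\ \le\ \mathbb E_0\sum_{t\text{ busy}}p_t^*. \tag{10}$$

Let $Q$ be the sum of $q$ over all rounds, and let $\lambda=\log(W_K/T)$. We bound $Q$ from both sides.

By the first inequality in (10), a round increases $W$ by at most $\alpha q/\beta_i$. Throughout phase $i$ we have $\beta_iW\ge\beta_iW_{i-1}\ge U/(1+\alpha)$. So a round increases $\log W$ by at most $\alpha(1+\alpha)q/U$, and

$$\lambda U\le\alpha(1+\alpha)Q. \tag{11}$$

Since $q\le B$, the same bound on increments gives $W_K\le T+K^2(1+\alpha)^K$.

For the other side, let $n_t$ count the rounds in which $t$ is busy, and let $w_t$ now denote its final weight. Separating the cases $w_t<w_{\max}$ and $w_t=w_{\max}$ shows that

$$n_t\le\frac{\log w_t}{\log(1+\alpha)}+\frac{K^2w_t}{w_{\max}}.$$

The second inequality in (10) gives $Q\le\mathbb E_0\sum_tp_t^*n_t$. The last term above contributes at most $BK^2W_K/w_{\max}\le\zeta$ to this sum. For the logarithmic term, use $\log w_t\le\log z+w_t/z$ with $z=MW_K/T$. By (7),

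$$\mathbb E_0\sum_tp_t^*\log w_t\le\Gamma(\lambda+\log M)+BT/M.$$

Since $BT/M=\zeta$, we obtain

$$Q\log(1+\alpha)\le\Gamma(\lambda+\log M)+2\zeta. \tag{12}$$

Suppose $U\ge\zeta$. Our choice of $K$ ensures $\beta_KT\le\zeta M^{-1/\alpha}$, so

$$\lambda\ge\log\frac{U}{\beta_KT}\ge\frac{\log M}{\alpha}\ge1. \tag{13}$$

Combining (11)–(13) with $\alpha/\log(1+\alpha)\le1+\alpha$ gives

$$U\le(1+\alpha)^3\Gamma+3\zeta.$$

This also holds when $U<\zeta$. Together with (9), it proves (a): we output the prediction of $Y_0+U$, and the $O(\eta)$ prediction errors fit within $1/N$.

**Improving the reference.** In a closed problem, the policy from each round is itself a reference. If $\Gamma\ge2\zeta$, then (9) gives $U\ge\Gamma/2\ge\zeta$. By (11) and (13), $Q\ge U\log M$. Some round therefore has

$$q\ge\frac{\Gamma\log M}{2K^2}\ge\frac{c\,\Gamma}{L}.$$

At time 0, predict $q$ for every round and select the policy with the largest prediction. This loses at most $2\eta$. If $\Gamma<2\zeta$, any selection has regret below $1/N$, since every $q$ is nonnegative. This proves (b). ∎

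### 4.3 Solving Closed Problems

The guarantee in Lemma 3(b) is relative to the current regret, so we can repeat it.

**Lemma 4.** *For a closed $k$-problem, $O(L^4D_{k-1})$ layers suffice to compute, for every start, a reference with regret at most $1/N$ and a value estimate with error at most $1/N$.*

*Proof.* Treat all starts side by side. Begin with the reference that stays in its initial mode, whose regret is at most $2T$. Apply Lemma 3(b) repeatedly, with $N$ replaced by a fixed power $N'$ and with $L'=\log N'$. After $j$ applications the regret is at most

$$2T(1-c/L')^j+\frac{L'}{cN'}.$$

For a large enough fixed power and some $j=O(L^2)$, this is at most $1/(2N)$. One more layer predicts the total reward of the final reference. ∎

### 4.4 Exits (Revisited)

Lemma 4 does not cover problems with exits. An improved policy may exit, and it then no longer removes a mode from the excursions. On the other hand, a policy that never exits may have large regret. We resolve this by following the best closed policy only until survival has become expensive.

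**Lemma 5.** *Suppose a $k$-problem has $G_t\ge0$ and $J_t\le2$ at all times and modes. Then $O(L^4D_{k-1})$ layers suffice to estimate all its values to within $1/8$.*

*Proof.* We again treat starts side by side, and renumber the one under consideration as $(0,x)$. Note that $J_t\ge0$.

Delete the exits, and let $\widetilde J$ be the value of the resulting closed problem. Any move is available from any mode, so $|\widetilde J_t(y)-\widetilde J_t(y')|\le2$. Lemma 4 gives a reference $\sigma$ with rewards $\rho_t$ and regret at most 1 in the closed problem.

Let an optimal policy for the original problem have modes $X_t$, move rewards $\rho_t^*$ and exit time $\theta$, with $\theta=T$ if it does not exit. For any stopping time $\nu\le\theta$,

$$\begin{aligned}
\mathbb E_0\sum_{t<\nu}\rho_t&\ge\widetilde J_0(x)-1-\mathbb E_0\widetilde J_\nu(\sigma_\nu),\\
\mathbb E_0\sum_{t<\nu}\rho^*_t&\le\widetilde J_0(x)-\mathbb E_0\widetilde J_\nu(X_\nu),\\
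\mathbb E_0\sum_{t<\nu}\rho^*_t&=J_0(x)-\mathbb E_0J_\nu(X_\nu)\ge-2.
\end{aligned}$$

Consequently,

$$\mathbb E_0\sum_{t<\nu}\rho_t\ge-5. \tag{14}$$

Next we turn the signed rewards $\rho_t$ into nonnegative costs. Consider the 1-problem

$$Z_t=\max\{0,\rho_t+\mathbb E_tZ_{t+1}\},\qquad Z_T=0.$$

We have $0\le Z_t\le J_t(\sigma_t)\le2$. The costs $c_t=Z_t-\rho_t-\mathbb E_tZ_{t+1}$ lie in $[0,1]$. By S(1) and one more layer, we can compute $\hat c_t\in[0,1]$ with $|\hat c_t-c_t|\le1/T$. Telescoping shows that every stopping time $\nu\le T$ satisfies

$$\Big|\mathbb E_0\sum_{t<\nu}(\hat c_t+\rho_t)\Big|\le3. \tag{15}$$

Let $\tau$ be the first $t$ with $\sum_{u<t}\hat c_u\ge256$, or $T$ if there is none. Taking $\nu=\min\{\tau,\theta\}$ in (14) and (15) gives $\mathbb E_0\sum_{t<\nu}\hat c_t\le8$. Hence

$$\Pr[\tau\le\theta,\ \tau<T\mid\mathcal F_0]\le1/32.$$

Truncate the problem by setting all move and exit rewards to zero from time $\tau$ onward. The truncated value is at most $J_0(x)$, since the original exit rewards are nonnegative. It is at least $J_0(x)-1/16$, since the optimal policy forfeits a remaining value of at most 2, and only on the event above.

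By (15), the reference has expected reward at least $-3-257$ in the truncated problem. Its regret there is therefore at most 262. Lemma 3(a) now estimates $J_0(x)$ with total error at most

$$1/16+0.0262+1/N<1/8.\qquad∎$$

*Proof of S($k$).* Suppose we have adapted estimates with $\widehat J\le J\le\widehat J+\delta$ and $\widehat J_T=0$. Initially we can take $\widehat J_t=-T$ for $t<T$, and $\delta=2T$. Apply reward shaping [22]:

$$R'_t(x,y)=\frac{R_t(x,y)+\mathbb E_t\widehat J_{t+1}(y)-\widehat J_t(x)}{\delta},\qquad G'_t(x)=\frac{G_t(x)-\widehat J_t(x)}{\delta}.$$

The shaped problem has value $J'=(J-\widehat J)/\delta\in[0,1]$. By (2), $R'\le1$ and $G'\le1$.

Replace $R'$ by $\max\{R',-1\}$ and $G'$ by $\max\{G',0\}$. Any entry of the Bellman maximum that this changes is at most $0\le J'_t(x)$ afterwards. So the value is still $J'$.

We compute these rewards with one layer and clip them to $[-1,1]$ and $[0,1]$, respectively. As long as $\delta\ge1/N$, prediction errors change the value by at most $T\eta/\delta\le1/8$. Lemma 5 applies to the computed problem, and gives estimates $E$ with $|E-J'|\le1/4$. For $t<T$, replace $\widehat J_t$ by $\widehat J_t+\delta(E_t-1/4)$. Our supposition now holds with $\delta/2$.

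After $O(L)$ repetitions, $\delta\le1/N$. The depth is

$$D_k=O(L^5D_{k-1})=O(L^{5k-4}).$$

The construction makes polynomially many calls to S($k-1$) and S(1), with polynomially bounded rewards and inverse-polynomial accuracies. All its other computations have polynomial size and need only inverse-polynomial tolerance. This gives the remaining bounds in S($k$). ∎

*Proof of Theorem 1.* Apply Lemma 4 with $k=m$ and $N=\lceil100T/\varepsilon\rceil$. The depth is $O(L^4D_{m-1})=O(L^{5(m-1)})$. ∎

## 5 Planning with a Simulator

A shallow scheme can be evaluated by nested sampling. Suppose each observation takes $b\ge1$ bits to describe. Suppose also that, given any history of positive probability, a simulator returns the reward table and an independent sample of the next observation. We count arithmetic operations at unit cost.

**Theorem 6.** *For every fixed $m\ge2$ and every $\varepsilon\in(0,1)$, a randomized planner achieves expected regret at most $\varepsilon$ in any closed $m$-problem, using*

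$$\exp\!\Big(O\big(\log^{5m-3}(3Tb/\varepsilon)\big)\Big)$$

*simulator calls and arithmetic operations per episode. At the same cost, it estimates the optimal value to within $\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Take the scheme of Theorem 1 with accuracy $\varepsilon/2$. Say that it has $r$ layers, $F$ features, tolerance $\eta$, and targets bounded by $P$.

First imagine estimating every feature at every history, one layer at a time. For each estimate, average the target over $n$ fresh continuations of the history. Given the lower layers, the target is a fixed bounded function of the trajectory. There are $2^{O(Tb)}$ histories, so Hoeffding's inequality and a union bound show that

$$n=O\big(P^2\eta^{-2}(Tb+\log(FT/\varepsilon))\big)$$

makes every estimate accurate to $\eta$, except with probability $\varepsilon/(4T)$.

Once the simulation randomness is fixed, each estimate is a function of its history, so it is adapted. When all estimates are accurate, Theorem 1 gives regret and value error at most $\varepsilon/2$. Otherwise the regret is at most $2T$.

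The planner computes these estimates only when they are needed, and stores them for reuse. This does not change their joint distribution. One estimate requests at most $nF$ estimates from lower layers. The total cost is therefore $(ne^{O(L)})^{O(r)}$, whose logarithm is $O(L^{5m-5}(L^2+\log b))$. ∎

For a known hidden Markov model or uncontrolled PSR, the usual filter supplies the simulator. The number of hidden states, or the linear dimension, then enters only through the cost of filtering.

## 6 Examples That Require Depth

### 6.1 Optimal Stopping

In the first example, the agent's information concerns whether it will receive information in time.

**Theorem 7.** *For every $r\ge0$ there is a stopping problem with horizon $r+1$ in which every policy of order $r$ has expected regret at least $4^{-(r+1)}$.*

*Proof.* Let $T=r+1$ and $X_0=1$, and let $X_1,\dots,X_T$ be independent fair bits. At time $t$ the agent observes $X_t$. If $t<T$ and $X_t=1$, it also observes $X_{t+1}$.

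Set $\delta_t=4^{t-T}$, $\ell_T=0$ and $\ell_t=\ell_{t+1}+\delta_{t+1}/2$. The payoffs are $g_T=X_T$ and $g_t=\ell_t\le2/3$ for $t<T$. We claim that

$$\mathbb E[V_t\mid X_0,\dots,X_t]=\ell_t+\delta_tX_t.$$

This is true at time $T$. Suppose it holds at time $t+1$. If $X_t=0$, continuing at time $t$ is worth $\ell_t$. If $X_t=1$, continuing is worth $\ell_t\pm\delta_{t+1}/2$, with a fair sign that the agent observes. Choosing correctly then gains $\delta_{t+1}/4=\delta_t$ on average, which proves the claim.

In particular, a policy that makes its first decision independently of $X_1$ loses at least $\delta_0$.

Now let $\psi$ be a function of $X_j,\dots,X_T$. Its prediction $\mathbb E_u\psi$ is constant for $u\le j-2$, and is a function of $X_{j-1},\dots,X_T$ for every $u$. By induction, $\mathcal G^i_T\subseteq\sigma(X_{T-i},\dots,X_T)$. For $r\ge1$, it follows that $\mathcal G^{r-1}_T\subseteq\sigma(X_2,\dots,X_T)$, so $\mathcal G_0^r$ is trivial. It is also trivial for $r=0$. ∎

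With Proposition 2, this shows that the depth needed for stopping, in the worst case over horizons, is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

### 6.2 Switching Among Many Modes

With more modes, each additional layer can help much less.

**Theorem 8.** *Let $m\ge6$, $A=\lfloor m/3\rfloor$ and $r\ge0$. There is a closed $m$-problem with horizon $r(2A+1)+2$ in which every policy of order $r$ has expected regret at least $(1-1/A)^{r+1}$. Its observations and rewards are generated by a Markov chain with $\mathrm{poly}(m,r)$ states.*

*Proof.* Let $I_r$, the *hints* $H_j$, and the *shifts* $S_{j,a}$ be independent and uniform on $\mathbb Z_A$, for $1\le j\le r$ and $a\in\mathbb Z_A$. Define

$$I_{j-1}=H_j+S_{j,I_j}.$$

We use three groups of modes, called *waiting*, *committed* and *arrived*, each indexed by $\mathbb Z_A$.

At time 0 the agent observes $I_r$ and chooses a waiting mode. It then passes through stages $j=r,\dots,1$. The pair $(I_j,H_j)$ is observed when stage $j$ begins. For each $a$ in turn, the stage has two steps:

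1. An agent in waiting mode $a$ chooses any committed mode $y$.
2. The shift $S_{j,a}$ is observed, and committed mode $y$ leads to arrived mode $y+S_{j,a}$.

A final step of the stage takes each arrived mode to the waiting mode with the same index. In every step, modes not mentioned stay put. Prescribed moves earn 0 and all other moves earn $-1$.

After the last stage, $I_0$ is observed. The agent earns 1 in the last step if it is in waiting mode $I_0$, and 0 otherwise. An unprescribed move therefore never helps. The process needs to remember only the time, $I_j$, $H_j$, the latest shift, and $I_{j-1}$ once it is determined.

We claim that, at the beginning of stage $j$, waiting mode $I_j$ has value 1 and every other waiting mode has value $1-(1-1/A)^j$. This holds for $j=0$, meaning the last step. From mode $I_j$, the agent reaches $I_{j-1}$ by choosing $y=H_j$. From a mode $a\ne I_j$, it reaches $I_{j-1}$ with probability $1/A$, because $S_{j,a}$ is independent of $I_{j-1}$ and its information taken together. The claim follows by induction.

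A first decision that is independent of $I_r$ thus loses at least $(1-1/A)^{r+1}$. It remains to show that $\mathcal G_0^r$ is trivial.

Let $\mathcal H_t^i$ be generated by the shifts observed by time $t$, the pairs $(I_j,H_j)$ with $j\le i$ whose stages have begun, and $I_0$ if the last step has begun. Then $\mathcal G_t^0\subseteq\mathcal H_t^0$.

Take $i<r$ and a bounded $\mathcal H_T^i$-measurable target $\psi$. It is a function of the shifts and of $I_i,H_i,\dots,H_1$. There are two cases.

- Before stage $i+1$ begins, the fresh hint $H_{i+1}$ makes $I_i$ uniform. The variables $I_i,H_i,\dots,H_1$ and the unobserved shifts are then jointly independent of $\mathcal F_t$. So $\mathbb E_t\psi$ depends only on the observed shifts.
- Once stage $i+1$ has begun, write $\psi$ as a function of the shifts and of $I_{i+1},H_{i+1},\dots,H_1$. Those already observed are $\mathcal H_t^{i+1}$-measurable, and the rest are jointly independent of $\mathcal F_t$.

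In both cases $\mathbb E_t\psi$ is $\mathcal H_t^{i+1}$-measurable. By induction, $\mathcal G_t^r\subseteq\mathcal H_t^r$, and $\mathcal H_0^r$ is trivial. ∎

Guaranteeing regret $\varepsilon$ therefore requires order at least $(A-1)\log(1/\varepsilon)-1$. Also, taking $r=A$ gives regret at least $1/8$ at order $\Omega(\sqrt T)$. So no polylogarithmic depth bound can hold uniformly in the number of modes.

## 7 Conclusion

We have studied which features of the future a value-directed state should predict when actions do not affect observations. Rewards alone can miss information that matters for control. For a fixed number of modes, polylogarithmically many layers of predictions recover enough of this information to act nearly optimally, whatever the observation process. With a simulator, the same features give a quasi-polynomial planner.

Our constants for switching are far too large for direct use. We have also specified what to predict without showing how to learn those predictions from a fixed data set. The main gap is the dependence on the number of modes, which is linear in our lower bound but appears in the exponent of our upper bound. We do not know whether $\mathrm{poly}(m,\log(T/\varepsilon))$ layers suffice.
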